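\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\newcommand{\hT}{\widehat T}
\newcommand{\hmu}{\widehat\mu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Norm}{Norm}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf A Sharp Scaling Law for In-Context Estimation and Prediction\\ Beyond the Training Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer pretrained to estimate the parameters of an ordinary differential equation (ODE) from $n$ noisy observations often keeps improving when it receives $N>n$ observations, until its error levels off. Ahmed and Yang reported this behavior and left its explanation open. We determine the error as a function of $N$, $n$, and the number $M$ of pretraining tasks. The results cover multilayer softmax transformers with smooth activations and moderate weights, in smooth identifiable ODE families and other regular parametric models. At every parameter value and every $N\ge n$, each accurate minimizer of the pretraining loss has root mean squared error within $n^{\epsilon}(n^{-1}+(nM)^{-1/2})$ of the Cram\'er--Rao bound, for any $\epsilon>0$. Both terms are sharp up to the factor $n^\epsilon$. For priors that vanish smoothly at the boundary, the mean squared error has a plateau of order $n^{-2}$, whose constant we compute, and no learning method can avoid the second term. Standard pretraining is therefore efficient up to $N\approx\min\{n^2,nM\}$. We then remove the first limit by a recalibration that uses only short contexts. As a result, for any $\gamma>0$, contexts of length $N^\gamma$ containing $O(N^{1+\gamma})$ observations in total suffice for efficiency at length $N$.
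\end{abstract}

\section{Introduction}\label{sec:intro}

Many scientific experiments are described by a differential equation whose form is known and whose coefficients and initial state are not. Fitting these quantities to noisy measurements is a nonconvex problem, and it has to be solved again for each experiment. \emph{In-context learning} replaces the repeated fitting by one pretraining stage. A transformer is trained on simulated tasks to map a dataset to the parameters, or to a forecast, and is then applied to new datasets with its weights frozen \cite{muller,AY}.

Ahmed and Yang \cite{AY} analyzed this approach for parametric ODEs. For a transformer with $P$ parameters, pretrained on $M$ tasks with $n$ observations each, they bound the average excess risk at the same length $n$ by roughly $1/n+P/M$. Their experiments show more than this bound explains. The trained networks continue to improve on contexts longer than any seen in training. The error then reaches a plateau, which falls as $n$ and $M$ increase, and on long contexts maximum likelihood overtakes the network.

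This matters in practice, because attention is expensive on long contexts and the size of a future dataset is unknown during pretraining. It is also not implied by accuracy at the training length. The errors of interest at length $N$ are much smaller than the training error, and the training loss never evaluates the network on a long context. We therefore ask:
\emph{What is the error at length $N$ of a transformer pretrained on $M$ tasks of length $n$? How short and how few can the pretraining contexts be, if the result is to be as accurate as maximum likelihood?}

Our answer is summarized by the scaling law
\begin{equation}\label{eq:law}
 \text{mean squared error at }\theta
 \ \approx\ \frac{V(\theta)}{N}+\frac{|b(\theta)|^2}{n^2}+O\Big(\frac{n^{\epsilon}}{nM}\Big).
\end{equation}
Here $V(\theta)/N$ is the Cram\'er--Rao bound, $b$ is an explicit function of the model and the prior, and $nM$ is the total number of observations used in pretraining.

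\subsection{Main contributions}

\noindent{\bf 1. Efficiency beyond the training length.}
Under a weak condition on the prior, every accurate empirical risk minimizer is efficient for $n\le N\le n^{-\epsilon}\min\{n^2,nM\}$ (Theorem~\ref{thm:upper}). The guarantee holds at every parameter value. It applies to arbitrary attention patterns and any fixed depth of at least three. At $N=n$, it requires only $n^\delta$ tasks, for any $\delta>0$.

\noindent{\bf 2. The exact plateau.}
For priors that vanish smoothly at the boundary, accurate pretraining forces the bias $b(\theta)/n$ at all longer lengths (Theorem~\ref{thm:plateau}). Efficiency is therefore lost at $N\asymp n^2$. For ODEs with Gaussian noise, $b$ is a weighted Laplacian of the target, and it vanishes identically only for constant targets.

\noindent{\bf 3. A limit for all methods.}
No method that learns the model from the pretraining tasks can guarantee mean squared error of smaller order than $1/(nM)$, however long the test context is (Proposition~\ref{prop:lower}).

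\noindent{\bf 4. Removing the plateau.}
A recalibration computed from contexts of length $n$ extends efficiency to $N\le n^{1-\epsilon}M$ (Theorem~\ref{thm:recal}). This range can be any power of $n$, and it matches the preceding limit.

\subsection{Related work}

The closest result is due to Jiang, Wang, and Yang \cite{JWY}. They study Deep Sets, which average the encoded observations once and then apply a decoder. They relate the trained network to the generalized method of moments, and prove that it can match the integrated mean squared error of maximum likelihood when $N=o(n^2)$. The scale $n^2$, and its origin in a Laplace expansion, appear in their work. We treat multilayer attention, obtain guarantees at every parameter with a nearly optimal number of tasks, prove that trained networks do fail at $N\asymp n^2$, and show how to go beyond this scale.

Nagler \cite{nagler} showed that the variance of a fixed transformer vanishes on long contexts while its bias need not. Cannella, Teh, Han, and Polyanskiy \cite{CTHP} extend the Bayes rule at length $n$ to longer contexts by a fractional posterior, and find numerically that trained transformers follow this extension. Theorem~\ref{thm:plateau} supports their picture in regular models: the prior keeps the weight it had in training. Yan, Zhu, Shi, and Wang \cite{YZSW} prove semiparametric efficiency at the training lengths. For a prior of complexity $K$, they need about $K^2$ tasks, up to logarithms, for a guarantee in probability over populations, and $\exp(CK^2\log n)$ tasks for a guarantee at a fixed population. Izzo, Nichani, and Lee \cite{INL} transfer an error level from short to long inputs for transformers with one or two layers. Such bounds do not address errors below the training error.

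We view a transformer as a function of a probability measure, as in \cite{FHP}. Our other tools are classical: von Mises and Hoeffding expansions \cite{mises,hoeffding} (see \cite{CST} for higher orders), one-step estimation \cite{lecam}, the expansion of the posterior mean \cite{lindley}, the generalized jackknife \cite{SGO}, and indirect inference \cite{GMR}.

\paragraph{Organization}
Section~\ref{sec:prelim} defines the model and the networks. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their limitations. All proofs are in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{L^s}$ for the $L^s$ norm of a random vector, and $\nabla g$ for the Jacobian with one row for each output. Smooth means $C^\infty$. A convex body is a compact convex set with nonempty interior.

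\subsection{ODE and meta-learning problem setup}

Let $x(\theta,t)$ solve $\dot x=f_\omega(x,t)$ with $x(0)=x_0$, where $\theta=(x_0,\omega)$ ranges over a convex body $\Theta\subset\R^p$. Let $G(\theta,t)\in\R^m$ be the observed part of the state. One observation, or token, is
\begin{equation}\label{eq:ode}
 Z=(t,Y),\qquad Y=G(\theta,t)+\sigma\xi,
\end{equation}
where $t\sim\nu$ on $[0,T_{\mathrm{obs}}]$ and $\xi$ is an independent standard Gaussian vector.

More generally, we let $P_\theta$ be the law of a token $Z\in\R^q$ in any parametric model. A context consists of independent tokens $Z_1,\dots,Z_N\sim P_\theta$, and $\hmu_N=N^{-1}\sum_i\delta_{Z_i}$ is its empirical measure. The target is a vector $g(\theta)$. The choice $g(\theta)=\theta$ gives parameter estimation. The choice $g(\theta)=(x(\theta,\tau_1),\dots,x(\theta,\tau_l))$ gives prediction at fixed times, possibly beyond $T_{\mathrm{obs}}$, and concatenating the two gives the joint task. The risk of an estimator $T$ is
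\[
 R_N(T,\theta)=\E_\theta|T(\hmu_N)-g(\theta)|^2 .
\]

\subsection{Pretraining setup}

We draw $\vartheta_1,\dots,\vartheta_M$ independently from a prior $\pi$ on $\Theta$. For each $j$ we draw a context of length $n$ from $P_{\vartheta_j}$, with empirical measure $\hmu_n^{(j)}$. A network $\hT$ is an \emph{$\eopt$-minimizer} over a class if it belongs to the class and its loss
\begin{equation}\label{eq:loss}
 \frac1M\sum_{j=1}^M\big|\hT(\hmu_n^{(j)})-g(\vartheta_j)\big|^2
\end{equation}
is within $\eopt$ of the infimum over the class. Risks of $\hT$ are always conditional on the pretraining data.

\subsection{Transformer architecture}

We use residual blocks with pre-normalization and without positions or masks, as in the experiments of \cite{AY}. Let $\Norm(y)=y/\sqrt{1+|y|^2}$, which is regularized RMSNorm up to scaling. The activation $\varsigma$ is any function whose second derivative is a nonzero Schwartz function. Examples are GELU, SiLU, softplus, and $\tanh$.

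\begin{definition}[Transformer class]\label{def:class}
Let $\mu$ be a probability measure on $\R^q$. The hidden state of a token $z$ starts at $X(z)=W_{\mathrm{in}}z$. Writing $\bar X=\Norm(X)$ for the current normalized state, each block applies in turn
\begin{align*}
 X(z)&\leftarrow X(z)+W_2\,\varsigma\big(W_1\bar X(z)+\mathsf b_1\big)+\mathsf b_2,\\
 X(z)&\leftarrow X(z)+\sum_{h}
 \frac{\int e^{\langle \bar X(z'),A_h\bar X(z)\rangle}\,U_h\bar X(z')\,\mu(dz')}
      {\int e^{\langle \bar X(z'),A_h\bar X(z)\rangle}\,\mu(dz')}.
\end{align*}
After $L$ blocks, each with its own weights, the output is $T(\mu)=W_{\mathrm{out}}\int\bar X\,d\mu$. The class $\mathfrak T_L(B)$ consists of the networks whose widths, numbers of heads, weight operator norms, and bias norms are at most $B$, and whose query--key matrices satisfy $\|A_h\|_{\mathrm{op}}\le\log B$.
\end{definition}

For $\mu=\hmu_N$, this is the usual softmax transformer followed by an average over the output tokens.

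\section{Theoretical results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}[Regularity and identifiability]\label{ass:model}
For $\theta$ in an open neighborhood $U$ of $\Theta$, the law $P_\theta$ has density $e^{\ell(\theta,z)}$ with respect to a fixed measure on $\R^q$, and $g$ is smooth on $U$. Moreover:
\begin{enumerate}
\item[(i)] $\ell$ is smooth on $U\times\R^q$, and each of its derivatives is bounded by a polynomial in $|z|$, uniformly in $\theta$. Also, $\sup_{\theta\in U}\E_\theta e^{c|Z|}<\infty$ for some $c>0$.
\item[(ii)] The map $\theta\mapsto P_\theta$ is injective on $\Theta$, and $I(\theta)=\E_\theta[\nabla_\theta\ell\,\nabla_\theta\ell^\top]$ is positive definite on $\Theta$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. For the model \eqref{eq:ode}, part (i) holds if the vector field and the observation map are smooth and the solutions exist up to the times considered. Part (ii) amounts to the global and local identifiability used in \cite{AY}. The assumption also allows other noise models, such as Poisson counts or an unknown noise level.

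\begin{definition}[Thick and tapered priors]
The prior is \emph{thick} on a convex body $\Theta'\subset\Theta$ if there are $a,c>0$ such that $\pi\{\vartheta\in\Theta':|\vartheta-\theta|\le\rho\}\ge c\rho^a$ for all $\theta\in\Theta'$ and $\rho\in(0,1]$. It is \emph{tapered} if it has density $\pi_0e^{-1/w}$ on $\operatorname{int}\Theta$, where $\pi_0>0$ and $w$ are smooth near $\Theta$, $w>0$ on $\operatorname{int}\Theta$, and $w=0$ on $\partial\Theta$.
\end{definition}

Uniform and truncated Gaussian priors are thick on $\Theta$. A tapered prior is thick on every convex body in $\operatorname{int}\Theta$.

The efficient influence function, its sample average, and its variance are
\[
 \psi^*_\theta(z)=\nabla g(\theta)I(\theta)^{-1}\nabla_\theta\ell(\theta,z),\qquad
 \mathcal E_N=\frac1N\sum_{i=1}^N\psi^*_\theta(Z_i),\qquad
 V(\theta)=\E_\theta|\psi_\theta^*(Z)|^2 .
\]
We call an estimator \emph{efficient} if its error is $\mathcal E_N+o(N^{-1/2})$ in $L^2$. It is then asymptotically normal and attains the Cram\'er--Rao bound $V(\theta)/N$. For a tapered prior, let $I^{jk}$ be the entries of $I^{-1}$ and define
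\begin{equation}\label{eq:b}
 b=\nabla g\,I^{-1}\Big(\nabla\log\pi+\frac\kappa2\Big)+\frac12\sum_{j,k}I^{jk}\partial_{jk}g,
 \qquad
 \kappa_i=\sum_{j,k}I^{jk}\,\E_\theta[\partial_{ijk}\ell].
\end{equation}

\subsection{Transformer construction}

We first construct one good network, which serves as a comparator. Its first attention layer computes a moment estimator. Its second averages derivatives of the log-likelihood at that estimate.

\begin{proposition}[Comparator]\label{prop:comp}
There are $B_n^\circ=n^{o(1)}$ and $T^\circ\in\mathfrak T_3(B_n^\circ)$ such that, for every $s<\infty$,
\begin{equation}\label{eq:comp1}
 \sup_{\theta\in\Theta}\|T^\circ(\hmu_n)-g(\theta)-\mathcal E_n\|_{L^s}\le n^{-1+o(1)}.
\end{equation}
If the prior is tapered, $T^\circ$ can be chosen so that, in addition,
\begin{equation}\label{eq:comp2}
 \big\|T^\circ(\hmu_n)-\E[g(\theta)\mid\hmu_n]\big\|_{L^s}\le n^{-3/2+o(1)},
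 \qquad
 T^\circ(P_\theta)=g(\theta)+\frac{b(\theta)}n+O(n^{-2}).
\end{equation}
In the first relation $\theta\sim\pi$. The second holds uniformly on compact subsets of $\operatorname{int}\Theta$.
\end{proposition}

\subsection{Pretraining guarantees at all longer lengths}

Fix a depth $L\ge3$ and $\delta\in(0,1/2)$. From now on,
\[
 n^\delta\le M\le n^{1/\delta},\qquad \eopt\le 1/n .
\]
We say that a statement holds \emph{for moderate networks} if there is $c_0>0$ with the following property. For each $c\in(0,c_0]$ and all large $n$, with probability at least $1-1/n$ over the pretraining tasks, the statement holds simultaneously for all $\eopt$-minimizers $\hT$ over $\mathfrak T_L(n^c)$. The constant $c_0$ may depend on all fixed quantities, including the exponent $\epsilon$ below, but not on $n$, $M$, or $N$.

\begin{theorem}[Length generalization]\label{thm:upper}
Let the prior be thick on $\Theta$, and let $\epsilon>0$. For moderate networks, all $\theta\in\Theta$ and all $N\ge n$ satisfy
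\begin{equation}\label{eq:upper}
 \big\|\hT(\hmu_N)-g(\theta)-\mathcal E_N\big\|_{L^2}
 \le n^\epsilon\Big(\frac1n+\frac1{\sqrt{nM}}+\sqrt{\eopt}\Big).
\end{equation}
In particular, the right side bounds $\big|R_N(\hT,\theta)^{1/2}-(V(\theta)/N)^{1/2}\big|$.
\end{theorem}

For example, take $n=N^{1/2+\gamma}$ and $M=N^{1/2}$ with $0<\gamma<1/2$, and let $\eopt\le N^{-1-\gamma}$. Then $\hT$ is efficient at length $N$, although the entire pretraining set has only $N^{1+\gamma}$ observations.

The next theorem identifies the term $1/n$ in \eqref{eq:upper}.

\begin{theorem}[Exact scaling law]\label{thm:plateau}
Let the prior be tapered, let $\Theta'\subset\operatorname{int}\Theta$ be a convex body, and let $\epsilon>0$. For moderate networks, all $\theta\in\Theta'$ and all $N\ge n$ satisfy
\begin{equation}\label{eq:plateau}
 \Big\|\hT(\hmu_N)-g(\theta)-\mathcal E_N-\frac{b(\theta)}n\Big\|_{L^2}
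 \le n^\epsilon\Big(\frac1{n^{3/2}}+\frac1{\sqrt{nN}}+\frac1{\sqrt{nM}}+\sqrt{\eopt}\Big).
\end{equation}
If also $M\ge n^{1+\delta}$, $\eopt\le n^{-2-\delta}$, and $\epsilon<\delta/2$, then uniformly in $\theta\in\Theta'$ and $N\ge n$,
\begin{equation}\label{eq:exact}
 R_N(\hT,\theta)=\frac{V(\theta)}N+\frac{|b(\theta)|^2}{n^2}+o\Big(\frac1N+\frac1{n^2}\Big).
\end{equation}
The function $b$ is not identically zero if $g(\theta)=\theta$. In the ODE model \eqref{eq:ode}, it is not identically zero for any $g$ that is nonconstant on $\Theta$.
\end{theorem}

If $N/n^2\to\lambda$, then $NR_N(\hT,\theta)\to V(\theta)+\lambda|b(\theta)|^2$. The network learns the shrinkage that is optimal for $n$ observations and keeps applying it on longer contexts. This agrees qualitatively with the experiments of \cite{AY}, in which the network tracks the posterior mean near the training length and later falls behind maximum likelihood.

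\begin{remark}[Geometry of the plateau]
In the model \eqref{eq:ode}, give $\Theta$ the Fisher metric $I$, and let $\varrho=\pi/\sqrt{\det I}$ be the density of the prior relative to Jeffreys' measure. Then
\begin{equation}\label{eq:lap}
 b=\frac1{2\varrho^2}\operatorname{div}_I\big(\varrho^2\operatorname{grad}_Ig\big).
\end{equation}
This is the weighted Laplacian familiar from kernel averaging on manifolds \cite{CL}.
\end{remark}

\begin{remark}[Role of the weight bound]
A small training loss alone cannot give these conclusions. In \eqref{eq:ode}, let $\nu$ be uniform on $[0,1]$ and let $\bar t$ be the mean observation time. Multiply any estimator by $\chi(n^A(\bar t-\frac12))$, where $\chi$ is smooth, vanishes near zero, and equals one outside $[-1,1]$. For large $A$, the loss \eqref{eq:loss} is unchanged with high probability. Yet the output is zero with high probability once $N\gg n^{2A}$.
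\end{remark}

The term $(nM)^{-1/2}$ does not depend on the architecture or the loss. For small $v\in\R^p$, the shifted model $\theta\mapsto P_{\theta+v}$ also satisfies Assumption~\ref{ass:model}, and it is an ODE family if the original model is.

\begin{proposition}[Lower bound for all methods]\label{prop:lower}
Let $g(\theta)=\theta$. There is $c>0$ such that the following holds whenever $|v|=c/\sqrt{nM}$. For every $N$ and every rule that maps the pretraining data to an estimator $T$, under at least one of the models $(P_\theta)$ and $(P_{\theta+v})$,
\[
 \sup_{\theta\in\Theta}R_N(T,\theta)\ge\frac{c^2}{4nM}
 \quad\text{with probability at least }1/4 .
\]
\end{proposition}

\subsection{Removing the plateau}\label{sec:recal}

When $M\gg n$, the plateau lies well above the limit in Proposition~\ref{prop:lower}. We now close this gap for $g(\theta)=\theta$. The idea is to estimate the bias of the network on an infinite context,
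\[
 \beta(\theta)=\hT(P_\theta)-\theta,
\]
by extrapolating in the length. Draw a second, independent set of $M$ tasks of length $n$, with parameters $\vartheta'_j$. Put $k=\lceil1+1/\delta\rceil$ and, for $i=1,\dots,k$,
\[
 n_i=\lfloor n/i\rfloor,\qquad c_i=\prod_{l\ne i}\frac{n_i}{n_i-n_l}.
\]
\begin{enumerate}
\item For each new task $j$, evaluate $\hT$ on its first $n_i$ tokens for $i=1,\dots,k$. Let $J_j$ be the sum of these outputs with weights $c_i$.
\item Let $(Q_l)$ be an orthonormal basis, in $L^2(\pi)$, of the polynomials of degree at most $d$. Set
\[
 \widehat\beta(\theta)=\frac1M\sum_{j}\sum_l(J_j-\vartheta_j')\,Q_l(\vartheta_j')\,Q_l(\theta).
\]
\item On a test context, set $\theta^{(0)}=\hT(\hmu_N)$ and $\theta^{(i+1)}=\theta^{(0)}-\widehat\beta(\Proj_\Theta\theta^{(i)})$. Return $\check T(\hmu_N)=\theta^{(3k+1)}$.
\end{enumerate}
Inference still needs only one forward pass, and it uses neither the likelihood nor an ODE solver.

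\begin{theorem}[Efficiency up to the pretraining budget]\label{thm:recal}
Let $g(\theta)=\theta$, let the prior be thick on $\Theta$ with exponent $a$, and let $\eopt\le n^{-1-\delta}$. Fix $\epsilon>0$ and take $d=\lfloor n^{\epsilon/(2p+4a)}\rfloor$. For all sufficiently small $c>0$ and all large $n$, let $\hT$ be any $\eopt$-minimizer over $\mathfrak T_L(n^c)$ chosen from the first set of tasks. With probability at least $1-1/n$, all $\theta\in\Theta$ and all $N\ge n$ satisfy
\[
 \big\|\check T(\hmu_N)-\theta-\mathcal E_N\big\|_{L^2}
 \le n^\epsilon\Big(\frac{n^{-\delta/2}}{\sqrt N}+\frac1{\sqrt{nM}}\Big).
\]
\end{theorem}

Given $\gamma\in(0,1/2)$, take $n=N^\gamma$, $M=N$, $\delta=\gamma$, and $\epsilon<\gamma/2$. Then $\check T$ is efficient at length $N$, after seeing $2N^{1+\gamma}$ observations in contexts of length $N^\gamma$.

\section{Discussion}\label{sec:discussion}

Two different effects limit the use of a pretrained transformer on long contexts. The squared loss rewards a bias of order $1/n$, which becomes visible at $N\asymp n^2$ and can be removed. The finite pretraining set causes an error of order $(nM)^{-1/2}$, which becomes visible at $N\approx nM$ and cannot be removed. Before either limit is reached, an accurately trained network is as good as maximum likelihood.

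The results have several limitations. Like those of \cite{AY}, they concern networks with a small training loss and do not show that gradient descent finds one. We assume more smoothness than \cite{AY}, and we do not cover their squared-ReLU activation. The statements are asymptotic in $n$ for a fixed model, and we have not tracked the dependence on $p$. For priors with a hard boundary, we prove only the upper bound on the plateau. Finally, non-identifiable families are covered only if the model and the target can be rewritten in identifiable coordinates that satisfy our assumptions. The scaling law at singular points of a model remains open.

\appendix
\section*{Appendices}

\paragraph{Overview}
A network with moderate weights is a smooth function of the context measure. At every length, its error is therefore close to a fixed bias plus the average of a fixed influence function. The proofs show that the training loss determines both. Appendix~\ref{app:notation} fixes conventions, and Appendix~\ref{app:background} proves the smoothness estimates. Appendix~\ref{app:construction} builds the comparator. Appendix~\ref{app:pretraining} proves Theorems~\ref{thm:upper} and~\ref{thm:plateau}, and Appendix~\ref{app:last} proves Proposition~\ref{prop:lower} and Theorem~\ref{thm:recal}.

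\section{Notation and definitions}\label{app:notation}

It suffices to prove the theorems for classes $\mathfrak T=\mathfrak T_L(B_n)$ with $B_n^\circ\le B_n=n^{o(1)}$. Indeed, suppose that a theorem fails for some $\epsilon$. Then there are exponents $c^{(i)}\downarrow0$, each of which fails for infinitely many $n$. Choosing one such $n$ for each $i$, large enough that $n^{c^{(i)}}\ge B^\circ_n$, gives a counterexample with $B_n=n^{o(1)}$. Blocks with zero weights act as the identity, so $T^\circ\in\mathfrak T$.

We write $x\preceq y$ if, for every $\epsilon>0$, we have $x\le n^\epsilon y$ for all large $n$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. For a random vector, $X=O_*(y)$ means that $\|X\|_{L^s}\preceq y$ for every fixed $s<\infty$. Such bounds can be multiplied, and they are preserved by conditional expectation. By Markov's inequality, they imply $|X|\le n^\epsilon y$ outside an event of negligible probability. Since $M\le n^{1/\delta}$, this also holds for all tasks simultaneously. All bounds are uniform over networks, parameters, and lengths $N$.

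Let $\mathcal Z_n=\{z:|z|\le\log^2n\}$. By Assumption~\ref{ass:model}, $P_\theta(\mathcal Z_n^c)$ is negligible.

A family of functions of finitely many real variables is \emph{tame} if each partial derivative, including that of order zero, is $\preceq1$ in supremum norm. Now let $F$ depend on a probability measure $\mu$, and possibly on some token variables. A \emph{kernel} of $F$ is a function $DF(\mu;z')$ such that
\[
 \frac d{ds}F(\mu_s)=\int DF(\mu_s;z')\,(\mu_1-\mu_0)(dz'),\qquad \mu_s=(1-s)\mu_0+s\mu_1,
\]
for all probability measures $\mu_0,\mu_1$. We call $F$ \emph{tame} if it has iterated kernels $D^jF$ of all orders $j\ge0$, each tame in its token variables uniformly in $\mu$.

\section{Background results}\label{app:background}

\begin{lemma}[Transformers are tame]\label{lem:tame}
\emph{(a)} The networks in $\mathfrak T$ are tame.

\emph{(b)} For each $A$, the class $\mathfrak T$ has an $n^{-A}$-net of log-cardinality $\preceq1$, in the supremum norm over measures supported in $\mathcal Z_n$.

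\emph{(c)} If $F$ is tame, then $\theta\mapsto F(P_\theta)$ is tame on $U$, and $\nabla_\theta F(P_\theta)=\E_\theta[DF(P_\theta;Z)\nabla_\theta\ell^\top]$.
\end{lemma}

\begin{proof}
By the chain rule, tameness is preserved by products, and by composition with a map of $n^{o(1)}$ variables whose derivatives are $\preceq1$ on the relevant range. It is also preserved by integrating a token variable against $\mu$, because $\int F(\mu;z)\mu(dz)$ has kernel
\[
 F(\mu;z')+\int DF(\mu;z,z')\,\mu(dz).
\]

We claim that every hidden state equals $W_{\mathrm{in}}z$ plus a tame term. Suppose this holds before a sublayer. The map $\Norm$ and its derivatives are bounded, so $\bar X$ is tame. The feedforward update is then tame, since $\varsigma$ grows at most linearly and has bounded derivatives. The attention logits lie in $[-\log B_n,\log B_n]$. Their exponentials and the softmax denominators therefore lie in $[1/B_n,B_n]$, and the attention update is tame as well. This proves the claim and (a).

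The same bounds show that each sublayer is Lipschitz, with constant $\preceq1$, in its weights and in the supremum norm of its input states. The embedding is $\log^2n$-Lipschitz in $W_{\mathrm{in}}$ on $\mathcal Z_n$. After padding with zeros there are $O(B_n^3)$ weights, and a net in weight space gives (b).

Each $\theta$-derivative of $e^\ell$ is $e^\ell$ times a function of polynomial growth, so its $L^1$ norm is bounded uniformly on $U$. Hence $\theta\mapsto P_\theta$ is smooth in total variation, with bounded derivatives. The bounded kernels give Taylor expansions of $F$ in total variation, and (c) follows from the chain rule.
\end{proof}

For tame $F$ and fixed $\theta$, let $\psi(z)$ be $DF(P_\theta;z)$ centered under $P_\theta$. Let $h(z,z')$ be $D^2F(P_\theta;z,z')$, symmetrized and centered in each variable. Write $\tr h=\E_\theta h(Z,Z)$. The norms $\|\psi\|$ and $\|h\|$ are taken in $L^2(P_\theta)$ and $L^2(P_\theta\otimes P_\theta)$.

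\begin{lemma}[Expansion in the context length]\label{lem:expansion}
There is a random variable $\Delta_N=O_*(N^{-1/2})$, not depending on $F$, such that $|F(\hmu_N)-F(P_\theta)|\preceq\Delta_N$ for tame $F$. Moreover,
\begin{align}
 F(\hmu_N)&=F(P_\theta)+\frac1N\sum_i\psi(Z_i)+O_*(N^{-1}),\label{eq:first}\\
 F(\hmu_N)&=F(P_\theta)+\frac{\tr h}{2N}+\frac1N\sum_i\psi(Z_i)+\frac1{N^2}\sum_{i<j}h(Z_i,Z_j)+O_*(N^{-3/2}).\label{eq:second}
\end{align}
For each $k$, up to an error $\preceq N^{-k}$, the mean $\E_\theta F(\hmu_N)$ is a polynomial in $1/N$ of degree less than $k$ with constant term $F(P_\theta)$.
\end{lemma}

\begin{proof}
Put $\mathbb G=\hmu_N-P_\theta$. Let $\Delta_N$ be the supremum of $|\int\phi\,d\mathbb G|$ over functions whose derivatives of orders $0,\dots,q+1$ are bounded by one. Choose a smooth $\chi$, supported in $[-1,1]^q$, with $\sum_{y\in\mathbb Z^q}\chi(z-y)^2=1$. Expanding each $\phi\,\chi(\cdot-y)$ in a Fourier series of period $2\pi$ gives
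\[
 \Delta_N\le C\sum_{y,l\in\mathbb Z^q}(1+|l|)^{-q-1}\Big|\int\chi(z-y)e^{\mathrm il\cdot z}\,\mathbb G(dz)\Big|.
\]
For $s\ge2$, the Marcinkiewicz--Zygmund inequality bounds the $L^s$ norm of each integral by $C_sN^{-1/2}P_\theta(y+[-1,1]^q)^{1/s}$. The exponential tails make the series converge, so $\Delta_N=O_*(N^{-1/2})$.

Integrating one variable at a time gives $|\int D^jF(\mu)\,d\mathbb G^{\otimes j}|\preceq\Delta_N^j$, uniformly in $\mu$. Taylor's formula on the segment from $P_\theta$ to $\hmu_N$ now yields
\[
 \Big|F(\hmu_N)-\sum_{j<r}\frac1{j!}\int D^jF(P_\theta)\,d\mathbb G^{\otimes j}\Big|\preceq\Delta_N^r .
\]
The cases $r=1,2,3$ give the first three claims. For \eqref{eq:second}, we also use $N^{-1}\sum_ih(Z_i,Z_i)=\tr h+O_*(N^{-1/2})$.

For the last claim, take $r=2k$ and write $\mathbb G=N^{-1}\sum_i(\delta_{Z_i}-P_\theta)$. In the term of order $j\ge1$, group the index tuples by their pattern of equalities. A pattern with an unrepeated index has mean zero. Any other pattern has $l\le j/2$ distinct indices and occurs $N(N-1)\cdots(N-l+1)$ times. The mean of this term is therefore a polynomial in $1/N$ with no constant term and with coefficients $\preceq1$. Powers of degree at least $k$ go into the error.
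\end{proof}

\begin{lemma}[Tame functions have no spikes]\label{lem:spike}
Let $\pi$ be thick on $\Theta'$, let $u$ be tame on $\Theta'$, and put $s=\sup_{\Theta'}|u|$. For every $A$,
\[
 \sup_{\Theta'}|\nabla u|\preceq s+n^{-A},\qquad s\preceq\int_{\Theta'}|u|\,d\pi+n^{-A}.
\]
If $s\ge n^{-A}$, then $|u|\ge s/2$ on a subset of $\Theta'$ of prior mass $n^{-o(1)}$.
\end{lemma}

\begin{proof}
This is a Landau--Kolmogorov argument. Fix $\theta\in\Theta'$ and $\rho=n^{-\epsilon}$. By convexity, the part of $\Theta'$ within distance $\rho$ of $\theta$ contains a ball of radius $c\rho$. On that ball, the Taylor polynomial of $u$ at $\theta$ of degree $k$ is bounded by $s+n^{o(1)}\rho^{k+1}$. Rescaling and using the equivalence of norms on polynomials of degree $k$, we get
\[
 \rho\,|\nabla u(\theta)|\le C_k\big(s+n^{o(1)}\rho^{k+1}\big).
\]
Taking $k>A/\epsilon$ proves the gradient bound. If $s\ge n^{-A}$, it follows that $|u|\ge s/2$ within distance $n^{-o(1)}$ of a maximizer. Thickness gives the other two claims.
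\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $f$ be a tame function on a Euclidean space of fixed dimension, and let $1\le R\preceq1$. For each $A$, on the ball of radius $R$, the function $f$ is within $n^{-A}$ of

\emph{(a)} a trigonometric polynomial whose number of terms, frequencies, and coefficients are $\preceq1$;

\emph{(b)} a network with one hidden layer and activation $\varsigma$, whose width and weights are $\preceq1$.
\end{lemma}

\begin{proof}
Multiply $f$ by a smooth cutoff at scale $R$, and expand the product in a Fourier series on a cube of side $8R$. The coefficient with index $l$ is $\preceq(1+|l|)^{-j}$ for every $j$. Keeping the indices $|l|\le n^\epsilon$ leaves a negligible error. Since $\epsilon$ is arbitrary, this proves (a).

The function $\varphi(y)=\varsigma(y+1)-2\varsigma(y)+\varsigma(y-1)$ is the convolution of $\varsigma''$ with a hat function. It is thus a nonzero Schwartz function, and $\widehat\varphi(\omega)\ne0$ for some $\omega\ne0$. With $\rho=n^{-\epsilon}$, Poisson summation gives
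\[
 \rho\sum_{j\in\mathbb Z}e^{\mathrm i\omega\rho j}\varphi(y-\rho j)
 =\sum_{l\in\mathbb Z}\widehat\varphi(\omega+2\pi l/\rho)\,e^{\mathrm i(\omega+2\pi l/\rho)y}.
\]
On the right, the terms with $l\ne0$ have negligible sum. For $|y|\le n^\epsilon$, so do the terms on the left with $|\rho j|>2n^\epsilon$. Hence $O(n^{2\epsilon})$ neurons approximate $\cos\omega y$ and $\sin\omega y$ on this interval with negligible error. Substituting into (a) proves (b).
\end{proof}

The next lemma turns a bound averaged over the prior at length $n$ into a bound at every parameter on an infinite context. Write
\[
 \|F\|_\theta^2=\E_\theta|F(\hmu_n)|^2,\qquad \|F\|_{\Theta'}^2=\int_{\Theta'}\|F\|_\theta^2\,\pi(d\theta).
\]

\begin{lemma}[One length determines the limit]\label{lem:rigid}
If $F$ is tame and $\pi$ is thick on $\Theta'$, then
\[
 \sup_{\theta\in\Theta'}\big(\|F\|_\theta+|F(P_\theta)|+|\nabla_\theta F(P_\theta)|\big)\preceq\|F\|_{\Theta'}+n^{-3/2}.
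\]
\end{lemma}

\begin{proof}
The constant, linear, and quadratic parts of \eqref{eq:second} are orthogonal. Hence $|\,\|F\|_\theta-u(\theta)^{1/2}|\preceq n^{-3/2}$, where
\[
 u(\theta)=\Big|F(P_\theta)+\frac{\tr h}{2n}\Big|^2+\frac{\|\psi\|^2}n+\frac{(n-1)\|h\|^2}{2n^3}.
\]
This expression is built from kernels of $F$ by products and integration against $P_\theta$. By Lemma~\ref{lem:tame}(c) and the closure properties in its proof, $u$ is tame. Lemma~\ref{lem:spike} gives $\sup_{\Theta'}u\preceq\|F\|_{\Theta'}^2+n^{-3}$, which bounds $\|F\|_\theta$.

It remains to exclude cancellation between $F(P_\theta)$ and $\tr h/(2n)$. We treat each output coordinate separately. By Lemma~\ref{lem:approx}(a), there is a kernel $h_0$ of rank $\preceq1$ within $n^{-A}$ of $h$ on $\mathcal Z_n\times\mathcal Z_n$. Set $h_0=0$ elsewhere. As an operator on $L^2(P_\theta)$, this kernel has trace $\tr h_0$ and Hilbert--Schmidt norm $\|h_0\|$. Thus $|\tr h_0|\le\sqrt{\operatorname{rank}h_0}\,\|h_0\|$. Since $P_\theta(\mathcal Z_n^c)$ is negligible,
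\[
 |\tr h|\preceq\|h\|+n^{-A}\preceq n\,u(\theta)^{1/2}+n^{-A}.
\]
Consequently $|F(P_\theta)|\preceq u(\theta)^{1/2}+n^{-A}$. The gradient bound follows from Lemma~\ref{lem:spike}.
\end{proof}

\section{Proof of the transformer construction}\label{app:construction}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Let $\Lambda(\theta)=\E_\theta[\nabla_\theta^3\ell]$. We extend $\ell$, $g$, $I$, $I^{-1}$, and $\Lambda$ to all $\theta\in\R^p$ by multiplying them by a smooth cutoff that equals one near $\Theta$. The estimates below leave the region where the cutoff equals one only with negligible probability, so the extension does not affect any $O_*$ bound.

\emph{Pilot estimate.}
A finite signed measure with exponential tails is determined by its moments. By Assumption~\ref{ass:model}(ii), the moments therefore separate the points of $\Theta$. Also, for each $\theta\in\Theta$ and each unit vector $v$, some moment has a nonzero derivative in direction $v$, since $(v\cdot\nabla_\theta\ell)P_\theta\ne0$.

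By compactness, finitely many moments give an immersion on $\Theta$, and these separate all sufficiently close pairs of points. Finitely many further moments separate the remaining compact set of pairs. Hence there is a vector of monomials $\phi$ such that $\theta\mapsto\E_\theta\phi$ embeds a neighborhood of $\Theta$. A tubular neighborhood gives a smooth, compactly supported $\Psi$ with $\Psi(\E_\theta\phi)=\theta$ on $\Theta$. Then
\[
 \widetilde\theta=\Psi\Big(\int\phi\,d\hmu_n\Big)=\theta+O_*(n^{-1/2}).
\]

\emph{Two scoring steps.}
Let $S(\vartheta)=\int\nabla_\theta\ell(\vartheta,z)\,\hmu_n(dz)$. Let $\widetilde S(y)$ be the quadratic Taylor polynomial of $y\mapsto S(\widetilde\theta+y)$ at zero. Put
\[
 y_1=I^{-1}(\widetilde\theta)\widetilde S(0),\qquad
 y_2=y_1+I^{-1}(\widetilde\theta)\widetilde S(y_1),\qquad
 \theta^\dagger=\widetilde\theta+y_2 .
\]
The supremum of each derivative of $S$ is $O_*(1)$. Moreover, $\widetilde S(0)=O_*(n^{-1/2})$ and $\nabla\widetilde S(0)=-I(\widetilde\theta)+O_*(n^{-1/2})$. It follows in turn that $\widetilde S(y_1)=O_*(n^{-1})$ and $\widetilde S(y_2)=O_*(n^{-3/2})$. Therefore
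\begin{equation}\label{eq:dagger}
 S(\theta^\dagger)=O_*(n^{-3/2}),\qquad \theta^\dagger=\theta+I(\theta)^{-1}S(\theta)+O_*(n^{-1}),
\end{equation}
where the second relation follows from the first by expanding $S$ at $\theta$.

If the prior is tapered, let $v_n=\chi(w\log^2n)\nabla\log\pi$ on $\operatorname{int}\Theta$ and $v_n=0$ elsewhere. Here $\chi$ is smooth, zero on $(-\infty,1]$, and one on $[2,\infty)$. Then $v_n$ is tame, and $v_n-\nabla\log\pi$ is negligible in every $L^s(\pi)$. Define $b_n$ by \eqref{eq:b} with $v_n$ in place of $\nabla\log\pi$. For any other prior, let $b_n=0$. By \eqref{eq:dagger}, the estimator
\[
 T^\dagger=g(\theta^\dagger)+b_n(\theta^\dagger)/n
\]
satisfies \eqref{eq:comp1}. If $\hmu_n$ is replaced by $P_\theta$, then $\theta^\dagger=\theta$ and $T^\dagger=g(\theta)+b_n(\theta)/n$.

\emph{Comparison with the Bayes rule.}
Let the prior be tapered and $\theta\sim\pi$. Write $\E'$ for expectation given the context, and put $u=\theta-\theta^\dagger$. The posterior density vanishes on $\partial\Theta$ and has logarithmic gradient $nS+\nabla\log\pi$. Integration by parts gives
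\begin{equation}\label{eq:stein}
 \E'[nS(\theta)+\nabla\log\pi(\theta)]=0,\qquad
 \E'\big[(nS(\theta)+\nabla\log\pi(\theta))u^\top\big]=-\mathrm{Id}.
\end{equation}
Below, $I$, $\Lambda$, $\kappa$, and $v_n$ are evaluated at $\theta^\dagger$. Let $H=-\nabla S(\theta^\dagger)=I+O_*(n^{-1/2})$. All of these are functions of the context. Taylor's formula and \eqref{eq:dagger} give
\[
 S(\theta)=-Hu+\tfrac12\Lambda[u,u]+O_*(n^{-3/2}),\qquad \nabla\log\pi(\theta)=v_n+O_*(n^{-1/2}).
\]
The second identity in \eqref{eq:stein} yields $\E'[uu^\top]=I^{-1}/n+O_*(n^{-3/2})$. The first then yields
\[
 H\,\E'u=(v_n+\kappa/2)/n+O_*(n^{-3/2}).
\]
Since $\E'u=O_*(n^{-1/2})$, replacing $H$ by $I$ shows that $\E'u=O_*(n^{-1})$. With this improved bound, the same replacement costs only $O_*(n^{-3/2})$. Expanding $g$ to second order at $\theta^\dagger$ now gives $\E'g(\theta)=T^\dagger+O_*(n^{-3/2})$.

\emph{Realization by a transformer.}
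Consider measures supported in $\mathcal Z_n$. The estimator $T^\dagger$ is computed by three token-wise maps separated by two averages. The first map computes $\phi(z)$ and keeps $z$. The second computes $\widetilde\theta$ and the first three $\theta$-derivatives of $\ell$ at $(\widetilde\theta,z)$. The third computes $T^\dagger$ from $\widetilde\theta$ and the averages of these derivatives. Each map has a fixed number of variables and is tame on a ball of radius $\preceq1$ containing its inputs.

On the image of such a ball, $\Norm^{-1}$ is tame. After a smooth cutoff, Lemma~\ref{lem:approx}(b) therefore lets a residual feedforward sublayer implement any of these maps with error $n^{-3}$.

To average a feature vector $y$ while keeping a vector $y'$, let the feedforward sublayer output $X=\Norm^{-1}((y,y',0)/R)$. Here $R\preceq1$ is chosen so that the argument has norm at most $1/2$. One head with $A_h=0$ then writes the average of $y$ into the last block of coordinates. The first two blocks are unchanged, and $y'$ is a tame function of them. The final sublayer outputs $\Norm^{-1}((T^\dagger,0)/R)$, and $W_{\mathrm{out}}$ multiplies the first block by $R$.

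All these maps have Lipschitz constants $\preceq1$. The resulting network $T^\circ$ has size $n^{o(1)}$ and is within $n^{-2}$ of $T^\dagger$ on measures supported in $\mathcal Z_n$. A context of length $n$ leaves $\mathcal Z_n$ with negligible probability. This proves \eqref{eq:comp1} and the first part of \eqref{eq:comp2}.

Finally, conditioning $P_\theta$ on $\mathcal Z_n$ changes both averages negligibly, and it changes $T^\circ$ negligibly by Lemma~\ref{lem:tame}(a). On a compact subset of $\operatorname{int}\Theta$, we have $b_n=b$ for large $n$. This proves the second part of \eqref{eq:comp2}.
\end{proof}

\section{Proofs of the pretraining guarantees}\label{app:pretraining}

Let $\mathcal F=\{T-T^\circ:T\in\mathfrak T\}$, and let $e=g(\theta)-T^\circ(\hmu_n)$ be the residual of the comparator. By \eqref{eq:comp1}, $e=O_*(n^{-1/2})$. Write $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ for the empirical inner product and norm over the pretraining tasks. If $\hT$ is an $\eopt$-minimizer, then $\widehat F=\hT-T^\circ$ satisfies
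\begin{equation}\label{eq:basic}
 \|\widehat F\|_M^2\le2\langle\widehat F,e\rangle_M+\eopt .
\end{equation}

Fix an arbitrary $\gamma\in(0,\delta/2)$ and put $\eta=n^{-1/2+\gamma}$. Throughout this appendix, we discard events of negligible probability that do not depend on the choice of $\hT$. In particular, we may assume that all pretraining tokens lie in $\mathcal Z_n$ and that $\|e\|_M\le n^{-1/2+\gamma/4}$. Then \eqref{eq:basic} and $\eopt\le1/n$ give $\|\widehat F\|_M^2\le n^{-1+\gamma}$.

The next lemma shows that such a function has size at most $\eta$ at every parameter. This is why the pretraining error scales as $1/(nM)$ and not as $1/M$.

\begin{lemma}[Localization]\label{lem:local}
Let $\pi$ be thick on $\Theta'$. Outside an event of negligible probability, every $F\in\mathcal F$ with $\|F\|_M^2\le n^{-1+\gamma}$ satisfies
\[
 \sup_{\theta\in\Theta'}|F(P_\theta)|\le\frac\eta2,\qquad
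 \|F\|_{\Theta'}^2\le2\|F\|_M^2+\frac{n^{3\gamma}}{nM}.
\]
\end{lemma}

\begin{proof}
Let $\phi_F=\min\{|F(\hmu_n)|^2,\eta^2\}$. For fixed $F$, the multiplicative Chernoff bound gives $\E\phi_F\le2\|F\|_M^2+C\eta^2t/M$ with probability at least $1-e^{-t}$. Apply it on the net of Lemma~\ref{lem:tame}(b), with $A$ large and with $t$ equal to $\log^2n$ plus the log-cardinality of the net. Then, for all $F\in\mathcal F$,
\begin{equation}\label{eq:trunc}
 \E\phi_F\le2\|F\|_M^2+n^{o(1)}\eta^2/M .
\end{equation}
For the functions in the statement, the right side is at most $3\eta^2n^{-\gamma}$.

Suppose that $\sup_{\Theta'}|F(P_\theta)|>\eta/2$. By Lemma~\ref{lem:spike}, $|F(P_\theta)|\ge\eta/4$ on a set of prior mass $n^{-o(1)}$. On that set, Lemma~\ref{lem:expansion} gives $|F(\hmu_n)|\ge\eta/8$ with probability at least $1/2$. Thus $\E\phi_F\ge n^{-o(1)}\eta^2$, a contradiction. This proves the first claim.

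For $\theta\in\Theta'$, it follows that $|F(\hmu_n)|\le\eta$ whenever $\Delta_n\le n^{-1/2+\gamma/2}$. The complementary event has negligible probability, and $|F|\preceq1$. Hence $\|F\|_{\Theta'}^2$ exceeds $\E\phi_F$ by at most a negligible amount, and \eqref{eq:trunc} gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r=n^{-1}+(nM)^{-1/2}+\sqrt{\eopt}$.

\emph{Step 1: the population cross term.}
Let $F\in\mathcal F$. The constant and quadratic parts of \eqref{eq:second} are orthogonal to $\mathcal E_n$. Up to an error $\preceq n^{-2}$, the expectation $\E_\theta\langle F(\hmu_n),\mathcal E_n\rangle$ therefore equals
\[
 \frac1n\E_\theta\langle\psi,\psi^*_\theta\rangle
 =\frac1n\tr\big(\nabla_\theta F(P_\theta)\,I(\theta)^{-1}\nabla g(\theta)^\top\big),
\]
where we used Lemma~\ref{lem:tame}(c). Lemma~\ref{lem:rigid} bounds this gradient. Since $e=-\mathcal E_n+O_*(n^{-1})$, we obtain
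\begin{equation}\label{eq:cross}
 |\E\langle F,e\rangle|\preceq\frac{\|F\|_\Theta}n+\frac1{n^2}.
\end{equation}

\emph{Step 2: the empirical cross term.}
By Lemma~\ref{lem:local}, $\widehat F$ belongs to the deterministic class
\[
 \mathcal F_0=\Big\{F\in\mathcal F:\sup_{\theta\in\Theta}|F(P_\theta)|\le\eta/2\Big\}.
\]
For one task, let $\mathcal G$ be the event that $\Delta_n\le n^{-1/2+\gamma/2}$, $|e|\le\eta$, and all tokens lie in $\mathcal Z_n$. Its complement has negligible probability, so we may assume that it holds for every pretraining task. For $F\in\mathcal F_0$, the variable $\langle F,e\rangle\mathbf 1_{\mathcal G}$ is bounded by $\eta^2$ and has second moment at most $\eta^2\|F\|_\Theta^2$. Bernstein's inequality on a net of $\mathcal F_0$ gives, for all $F\in\mathcal F_0$,
\[
 |\langle F,e\rangle_M-\E\langle F,e\rangle|\preceq\frac{\eta\|F\|_\Theta}{\sqrt M}+\frac{\eta^2}M .
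\]
Combining this with \eqref{eq:basic}, \eqref{eq:cross}, and Lemma~\ref{lem:local}, we get
\[
 \|\widehat F\|_\Theta^2\le Cn^{3\gamma}\big(r\|\widehat F\|_\Theta+r^2\big).
\]
Thus $\|\widehat F\|_\Theta\le Cn^{3\gamma}r$. Since $\gamma$ is arbitrarily small, we absorb such factors into $\preceq$ from now on.

\emph{Step 3: all parameters and all lengths.}
Lemma~\ref{lem:rigid} gives $\sup_\Theta\|\widehat F\|_\theta\preceq r$. Together with \eqref{eq:comp1}, this proves \eqref{eq:upper} for $N=n$. Let $\widehat\psi$ be the centered first kernel of $\hT$. By \eqref{eq:first}, the left side of \eqref{eq:upper} differs by $\preceq1/N$ from
\[
 \Big(|\hT(P_\theta)-g(\theta)|^2+\frac1N\|\widehat\psi-\psi^*_\theta\|^2\Big)^{1/2}.
\]
The case $N=n$ therefore shows that
\begin{equation}\label{eq:ident}
 |\hT(P_\theta)-g(\theta)|\preceq r,\qquad \|\widehat\psi-\psi_\theta^*\|\preceq\sqrt n\,r .
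\end{equation}
Substituting these bounds proves \eqref{eq:upper} for every $N\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Put $r'=n^{-3/2}+(nM)^{-1/2}+\sqrt{\eopt}$.

\emph{Step 1: distance from the comparator.}
Write $e=e_0+e_1$, where $e_0=g(\theta)-\E[g(\theta)\mid\hmu_n]$. By Pro\-po\-si\-tion~\ref{prop:comp}, $e_1=O_*(n^{-3/2})$ and $e_0=O_*(n^{-1/2})$. Let $\widetilde e_0$ be $e_0\mathbf 1\{|e_0|\le\eta\}$ minus its conditional mean given $\hmu_n$. The difference $e_0-\widetilde e_0$ is negligible in every $L^s$. We may therefore assume that $\|e-\widetilde e_0\|_M\le n^{-3/2+\gamma}$.

Given the pretraining contexts, the values of $\widetilde e_0$ are independent, centered, and bounded by $2\eta$. Hoeffding's inequality on the net of Lemma~\ref{lem:tame}(b) gives, for all $F\in\mathcal F$,
\[
 |\langle F,\widetilde e_0\rangle_M|\preceq\eta\|F\|_M/\sqrt M+n^{-A}.
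\]
With $A$ large, \eqref{eq:basic} yields $\|\widehat F\|_M\preceq n^\gamma r'$. We apply Lemmas~\ref{lem:local} and~\ref{lem:rigid} on $\Theta'$ and again absorb the powers $n^\gamma$. This gives
\begin{equation}\label{eq:close}
 \sup_{\theta\in\Theta'}\big(\|\widehat F\|_\theta+|\widehat F(P_\theta)|\big)\preceq r'.
\end{equation}

\emph{Step 2: longer contexts.}
By \eqref{eq:close} and \eqref{eq:comp2}, $|\hT(P_\theta)-g(\theta)-b(\theta)/n|\preceq r'$. The argument for \eqref{eq:ident} gives $\|\widehat\psi-\psi^*_\theta\|\preceq\sqrt n\,(r'+1/n)$. By \eqref{eq:first}, the left side of \eqref{eq:plateau} is therefore
\[
 \preceq r'+\sqrt{n/N}\,(r'+1/n)+1/N\le2r'+2(nN)^{-1/2}.
\]
This proves \eqref{eq:plateau}. Since $\E_\theta|\mathcal E_N+b/n|^2=V/N+|b|^2/n^2$, it also proves \eqref{eq:exact}.

\emph{Step 3: the bias does not vanish.}
If $g(\theta)=\theta$, then $b=I^{-1}(\nabla\log\pi+\kappa/2)$. Here $\kappa$ is bounded. The gradient $\nabla\log\pi$ is unbounded, because $\log\pi\to-\infty$ at the boundary. Hence $b\not\equiv0$.

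In the model \eqref{eq:ode}, $I_{jk}=\sigma^{-2}\int\langle\partial_jG,\partial_kG\rangle\,d\nu$. The Christoffel symbols of this metric are $\Gamma_{ij,k}=\sigma^{-2}\int\langle\partial_{ij}G,\partial_kG\rangle\,d\nu$. Differentiating the Gaussian log-likelihood gives
\[
 \E_\theta[\partial_{ijk}\ell]=-(\Gamma_{ij,k}+\Gamma_{ik,j}+\Gamma_{jk,i}),
 \qquad
 \kappa_i=-\partial_i\log\det I-\sum_{j,k}I^{jk}\Gamma_{jk,i}.
\]
Thus $b=\frac12\operatorname{div}_I\operatorname{grad}_Ig+\nabla g\,I^{-1}\nabla\log\varrho$, which is \eqref{eq:lap}. Since $\varrho$ vanishes on the boundary, integration by parts gives
\[
 \int_\Theta\langle b,g\rangle\,\varrho^2\sqrt{\det I}\,d\theta=-\frac12\int_\Theta V\varrho^2\sqrt{\det I}\,d\theta .
\]
The right side is negative unless $g$ is constant.
\end{proof}

\section{Proofs of the lower bound and the recalibration guarantee}\label{app:last}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
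Fix $\theta_0\in\operatorname{int}\Theta$, and take $c$ small enough that $\theta_0+v\in\Theta$. The first model at $\theta_0+v$ and the second model at $\theta_0$ generate the same test contexts, but their targets differ by $v$. By the triangle inequality in $L^2$, every estimator has risk at least $|v|^2/4$ in one of these two cases. The two corresponding events therefore cover the space of pretraining data.

By Assumption~\ref{ass:model}, $\mathrm{KL}(P_\theta\|P_{\theta+v})\le C|v|^2$. The divergence between the two laws of the pretraining data is thus at most $CnM|v|^2=Cc^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. The probabilities of the two events, each under its own model, then sum to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recal}]
We condition on the first set of tasks, on the event that \eqref{eq:ident} holds. Here $r\preceq n^{-(1+\delta)/2}$. The function $\beta$ is tame near $\Theta$ by Lemma~\ref{lem:tame}(c). By \eqref{eq:ident} and Lemma~\ref{lem:spike}, both $\sup_\Theta|\beta|$ and the Lipschitz constant of $\beta$ on $\Theta$ are at most $n^{-1/2}$.

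\emph{Step 1: extrapolation in the length.}
The numbers $c_i$ are the Lagrange weights that recover the value at zero of a polynomial of degree less than $k$ from its values at $1/n_1,\dots,1/n_k$. They are bounded and sum to one. For a task with parameter $\theta$, Lemma~\ref{lem:expansion} gives
\[
 |\E_\theta J-\theta-\beta(\theta)|\preceq n^{-k}\le(nM)^{-1},\qquad J-\theta=O_*(n^{-1/2}).
\]

\emph{Step 2: estimating the bias.}
Markov's inequality on convex bodies \cite{wil} states that every polynomial $Q$ of degree at most $d$ satisfies $\sup_\Theta|\nabla Q|\le Cd^2\sup_\Theta|Q|$. Hence $|Q|$ is at least half of its maximum within distance $c/d^2$ of a maximizer. By thickness,
\[
 \sup_\Theta|Q|\le Cd^a\|Q\|_{L^2(\pi)}.
\]
In particular, $\sup_\Theta|Q_l|\le Cd^a$, and the orthogonal projection onto these polynomials has norm at most $Cd^a$ on bounded functions.

The degree $d$ is a positive power of $n$ and $\beta$ is tame. By Jackson's theorem, $\beta$ is therefore within negligible uniform distance of a polynomial of degree $d$. Together with Step~1, this gives $\sup_\Theta|\E\widehat\beta-\beta|\preceq d^a/(nM)$.

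There are $O(d^p)$ coefficients in $\widehat\beta$. By the Marcinkiewicz--Zygmund inequality, each deviates from its mean by $O_*(d^a(nM)^{-1/2})$. Since $d^{p+2a}\le n^{\epsilon/2}$, outside an event of negligible probability,
\[
 s:=\sup_\Theta|\widehat\beta-\beta|\le n^{3\epsilon/4}(nM)^{-1/2}.
\]

\emph{Step 3: the iteration.}
Let $\zeta=\hT(\hmu_N)-\hT(P_\theta)$ and $\rho_i=|\Proj_\Theta\theta^{(i)}-\theta|$. Since $\theta^{(0)}=\theta+\beta(\theta)+\zeta$,
\[
 |\theta^{(i+1)}-\theta-\zeta|\le s+n^{-1/2}\rho_i,\qquad
 \rho_{i+1}\le|\zeta|+s+n^{-1/2}\rho_i .
\]
We have $\rho_0\le\operatorname{diam}\Theta$, so $\rho_{3k}\le2(|\zeta|+s)+Cn^{-k}$. It follows that
\[
 |\check T(\hmu_N)-\theta-\zeta|\le2s+2n^{-1/2}|\zeta|+Cn^{-k}.
\]
Finally, for $N\ge n$, \eqref{eq:first} and \eqref{eq:ident} give
\[
 \|\zeta\|_{L^2}\preceq N^{-1/2},\qquad
 \|\zeta-\mathcal E_N\|_{L^2}\preceq\sqrt{n/N}\,r+N^{-1}\preceq n^{-\delta/2}N^{-1/2}.
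\]
Combining the last two displays with the bound on $s$ proves the theorem.
\end{proof}

\end{document}
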